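# The Price of Precision in the Semi-Discrete Optimal Transport Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-discrete 2-Wasserstein problem, a continuous distribution $\mu$ must be transported to a distribution $\nu$ on $n$ points of $\mathbb R^d$ at minimum squared Euclidean cost. Agarwal, Raghvendra, Shirzadian and Yao [NeurIPS 2024] reach additive error $\varepsilon$ with $O(n^{d+1}\log\frac1\varepsilon)$ calls to an oracle for the mass of $\mu$ in a simplex, without assuming smoothness. We determine, up to constant factors, how many calls a randomized algorithm needs when $d$ is fixed, $n$ is large, $\varepsilon\le n^{-C}$ for a large constant $C$, and $\mu$ has a density on the unit cube that lies between two positive constants.

In the plane the answer is $\Theta(n\log\frac1\varepsilon)$. For $d\ge3$ it is $\Theta(n^{\lceil d/2\rceil}\log_n\frac1\varepsilon)$, where the upper bound assumes $\log\log\frac1\varepsilon\le n^{1/3}$. If the density has bounded $C^s$ norm for a fixed $s>0$, and the masses and pairwise distances in $\nu$ are at least inverse polynomial, the answer drops to $\Theta(n^{\lceil d/2\rceil}\log\log_n\frac1\varepsilon)$ in every dimension. The upper bounds count oracle calls only. The lower bounds allow exact real answers and unlimited computation.

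## 1 Introduction

Semi-discrete Optimal Transport (OT) asks for the cheapest way to move a continuous distribution onto a finite set of points. Algorithms for this problem commonly access the continuous distribution through an integration oracle. This paper asks how often that oracle must be called.

More formally, fix $d\ge1$. Let $\mu$ have a density $\rho$ on $A=[-\frac12,\frac12]^d$, and let $\nu$ give positive masses $\nu_1,\dots,\nu_n$ to distinct *sites* $b_1,\dots,b_n\in[-1,1]^d$. A *rule* $\pi$ sends a fraction $\pi_i(x)\ge0$ of the mass at $x$ to $b_i$, where $\sum_i\pi_i(x)=1$. Its *marginal* is the vector $(\int\pi_i\,d\mu)_i$, and its cost is
$$\mathcal C(\pi)=\int\sum_i\pi_i(x)\|x-b_i\|^2\,d\mu .$$
A rule with marginal $\nu$ is a *transport plan*. A plan is *$\varepsilon$-close* if its cost exceeds the minimum by at most $\varepsilon$.

An algorithm receives $\nu$ and $\varepsilon$. It adaptively queries simplices $S\subset\mathbb R^d$ and learns each $\mu(S)$ exactly. It then outputs a rule determined by these answers and its random choices. The *query complexity* of a class of instances is the least worst-case number of queries that yields an $\varepsilon$-close plan with probability at least $2/3$.

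Agarwal *et al.* [2] gave a cost-scaling algorithm with running time $n^{O(d)}\log\frac1\varepsilon$. Their subsequent combinatorial algorithm [1] uses $O(n^3\log\frac1\varepsilon)$ triangle queries in the plane and $O(n^{d+1}\log\frac1\varepsilon)$ simplex queries in $\mathbb R^d$. Both algorithms gain one bit of precision per scale, and neither requires smoothness. For Hölder densities, under a connectivity assumption, Kitagawa, Mérigot and Thibert [12] showed that a damped Newton method eventually converges superlinearly.

The lower bounds we know of concern other models. The problem is #P-hard when $d$ is part of the input [18]. There are minimax bounds for estimating the transport map from samples [17]. Closest to our model, Driemel *et al.* [8] prove lower bounds for estimating the Earth Mover's Distance between point sets from orthogonal range counts. None of these results determines the cost of an additional bit of precision in [1], or how much smoothness can save.

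**Our Contributions.** Fix $\Lambda>1$, and let $\mathcal D_0$ be the class of probability densities on $A$ with $1/\Lambda\le\rho\le\Lambda$. Our main result is the following.

**Theorem 1.1.** *Fix $d\ge1$ and $\Lambda>1$. There are constants $C,n_0$ such that, for $n\ge n_0$ and $0<\varepsilon\le n^{-C}$, the query complexity for densities in $\mathcal D_0$ is*
$$\Theta\Big(n\log\frac1\varepsilon\Big)\quad\text{if }d\le2,\qquad\qquad\Theta\Big(n^{\lceil d/2\rceil}\,\frac{\log(1/\varepsilon)}{\log n}\Big)\quad\text{if }d\ge3 .$$
*For $d\le2$ the upper bound is deterministic. For $d\ge3$ it is randomized and assumes $\log\log\frac1\varepsilon\le n^{1/3}$. The lower bounds do not need this assumption.*

The lower bounds apply in particular to algorithms for arbitrary densities. Thus the $O(n^3\log\frac1\varepsilon)$ planar queries of [1] can be reduced by at most a factor $O(n^2)$, and the dependence on $\varepsilon$ cannot be improved. A weighted Voronoi diagram has worst-case size $\Theta(n^{\lceil d/2\rceil})$. For $d\ge3$, the theorem says that this size must be paid again for every $\log n$ bits of precision.

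For $s>0$, let $\mathcal D_s$ consist of the densities in $\mathcal D_0$ with $\|\rho-1\|_{C^s(A)}\le\Lambda$, using the Hölder norm when $s$ is not an integer. Call $\nu$ *$c$-regular* if all its masses and pairwise distances are at least $n^{-c}$.

**Theorem 1.2.** *Fix $d\ge1$, $\Lambda>1$, $s>0$, and $c\ge c_0$, where $c_0$ depends only on $d$. There are constants $C,n_0$ such that, for $n\ge n_0$ and $0<\varepsilon\le n^{-C}$, the query complexity for densities in $\mathcal D_s$ and $c$-regular $\nu$ is*
$$\Theta\Big(n^{\lceil d/2\rceil}\,\log\frac{\log(1/\varepsilon)}{\log n}\Big).$$
*The upper bound is deterministic.*

The hard instances for Theorem 1.1 also have $c_0$-regular targets, so the gap between the theorems is due to smoothness. Any fixed amount of smoothness gives the whole saving, and the doubly logarithmic behavior of Newton's method is optimal.

The main difficulty in the lower bounds is that one exact real answer could carry information about every scale at once. We construct nested perturbations of the uniform density, each of which moves the optimal diagram but has integral exactly zero over a given simplex with high probability. The location of each perturbation depends on the amplitudes of the previous ones.

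Nested constructions are classical in oracle complexity [16]. Our perturbations use the vertex formula of Brion [7] and Lawrence [13]. The principle that a signed decomposition into simplices must use every vertex of a convex polytope appears in work of Akopyan, Bárány and Robins [3].

The upper bounds show that these lower bounds cannot be strengthened on the stated classes. They solve auxiliary problems for known densities at no charge, and we make no claim about their running time.

Throughout, $M=n^{\lceil d/2\rceil}$, $n$ is sufficiently large, and implied constants may depend on $d,\Lambda,s,c$.

## 2 Geometric Framework

**Weighted Voronoi diagram.** For $y\in\mathbb R^n$, put
$$\ell_i(x)=\langle b_i,x\rangle+y_i,\qquad \varphi_y=\max_i\ell_i,\qquad \mathrm{sl}_y(x,i)=\varphi_y(x)-\ell_i(x).$$
We call $\mathrm{sl}_y$ the *slack*. The *cell* $\mathrm{Vor}_y(i)$ consists of the points of $A$ at which site $i$ has zero slack. It is the usual power cell for the weights $2y_i+\|b_i\|^2$. Let $i_y(x)$ be the almost everywhere unique cell containing $x$, and let $m(y)$ be the vector of $\mu$-masses of the cells.

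For any rule $\pi$ with marginal $m$, expanding the square gives
$$\mathcal C(\pi)=\int\big(\|x\|^2-2\varphi_y\big)\,d\mu+\sum_im_i\big(\|b_i\|^2+2y_i\big)+2\int\sum_i\pi_i(x)\,\mathrm{sl}_y(x,i)\,d\mu. \tag{1}$$
Hence $i_y$ is optimal for its own marginal. Conversely, for every density, every probability vector is the vector of cell masses for some $y$ [4].

The cells are projections of facets of a polytope in $\mathbb R^{d+1}$ with $O(n)$ facets. By the upper bound theorem [15], their barycentric subdivisions have $O(M)$ simplices in total. So $m(y)$ can be computed with $O(M)$ queries.

**A profile with vanishing moments.** Fix an integer $\kappa\ge d$. There is an odd $C^\kappa$ function $\psi$, supported in $\{\frac12\le|t|\le1\}$ and consisting of $O(1)$ polynomial pieces of degree at most $\kappa+1$, such that
$$\int_0^1\psi=1,\qquad\int_0^1t^i\psi(t)\,dt=0\quad(1\le i\le\kappa+d).$$
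To construct it, take a linear combination of $\kappa+d+1$ distinct translates of a narrow B-spline of degree $\kappa+1$ inside $(\frac12,1)$, and extend it oddly. The moment equations are solvable because their matrix is a Vandermonde matrix times an invertible triangular matrix.

The function $\psi$ and its first $\kappa$ derivatives are orthogonal to all polynomials of degree at most $\kappa+d$. The function $\chi(t)=\int_t^\infty\psi$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

**Lemma 2.1.** *Let $Q\subset\mathbb R^d$ be a convex polytope, $F$ a polynomial of degree at most $\kappa+1$, and $h$ a nonconstant affine function. If no vertex $x$ of $Q$ has $|h(x)|\le1$, then $\int_QF(x)\,\psi^{(i)}(h(x))\,dx=0$ for $0\le i\le\kappa$.*

*Proof.* Assume $Q$ is full-dimensional. For $t\in[-1,1]$, the sections $Q\cap\{h=t\}$ have the same combinatorial type, and their vertices are affine functions of $t$. Using one combinatorial triangulation for all sections shows that the integral of $F$ over a section is a polynomial in $t$ of degree at most $(d-1)+(\kappa+1)$. This polynomial is orthogonal to $\psi^{(i)}$. $\square$

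**Vertex formula.** Let $Q\subset\mathbb R^D$ be a simple polytope, and let $h$ be linear and nonconstant on every edge. For a vertex $v$ with outgoing edge vectors $e_1,\dots,e_D$, set
$$c_v(Q)=(-1)^D\,\frac{|\det(e_1,\dots,e_D)|}{h(e_1)\cdots h(e_D)} .$$
The formula of Brion and Lawrence [7, 13] states that, for $\Theta\in C^D(\mathbb R)$,
$$\int_Q\Theta^{(D)}(h(u))\,du=\sum_vc_v(Q)\,\Theta(h(v)). \tag{2}$$
It is often stated for exponentials, whose linear combinations are dense in $C^D$ on a compact interval. The coefficients $c_v(Q)$ do not change when $Q$ is dilated.

## 3 Hard Instances

### 3.1 Overview

We prove the lower bounds for an easier task. Call a rule *acceptable* if its marginal is within $\varepsilon$ of $\nu$ in $\ell_1$ and its cost exceeds the optimum by at most $\varepsilon$.

Our perturbations can be made arbitrarily small in $C^s$, so we may round $s$ up and assume it is a nonnegative integer. Take $\kappa=d+s$, and put $r=\lceil d/2\rceil-1$ and $D=2r$.

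We construct a fixed target $\nu$ and a random density
$$\rho=1+\sum_{k=1}^K\sum_{j=1}^LG_{k,j}.$$
There are $K=\Theta(n)$ *blocks* and $L$ *levels*. Each perturbation $G_{k,j}$ has $V=\Theta(n^r)$ possible hiding places, so $KV=\Theta(M)$.

The randomness consists of independent variables $Z_{k,j}$, and $G_{k,j}$ depends only on $Z_{k,1},\dots,Z_{k,j}$. For $\mathbf p\in\{0,\dots,L\}^K$, write $|\mathbf p|=\sum_kp_k$, and let $Z_{\le\mathbf p}$ be the variables $Z_{k,j}$ with $j\le p_k$. A simplex $S$ *sees* $(k,j)$ if $\int_{S\cap A}G_{k,j}\ne0$.

**Properties.** Section 4 establishes the following.

- **(P1)** Always $\rho\in\mathcal D_s$, and $\nu$ is $c_0$-regular.
- **(P2)** The weights specified at the end of Section 3.3 are optimal.
- **(P3)** For every simplex $S$ there are numbers $\alpha_k$ with $\sum_k\alpha_k=O(1/V)$ such that, for all $k$ and $p$,
$$\sum_{j>p}2^{j-p}\Pr\big[S\text{ sees }(k,j)\mid Z_{k,1},\dots,Z_{k,p}\big]\le\alpha_k.$$
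- **(P4)** For every fixed rule $\pi$ and every $\mathbf p$, we have $\Pr[\pi\text{ is acceptable}\mid Z_{\le\mathbf p}]\le2^{|\mathbf p|-KL}$.

### 3.2 The Target Distribution

Write $u\in\mathbb R^D$ for the first $D$ coordinates of $x$, and $z$ for the last one. If $d$ is even, one coordinate remains, and nothing will depend on it.

**A polytope with many vertices.** Suppose $r\ge1$. Let $n'=\lfloor n/(8r)\rfloor$ and $\sigma=1/(8n'^2)$. Let $P\subset\mathbb R^D$ be the product of $r$ copies of the polygon
$$\mathrm{conv}\{(i,\,i^2-1):i\in\mathbb Z,\ |i|\le n'\}.$$
Then $P$ is a simple lattice polytope with $r(2n'+1)$ facets and $V=(2n'+1)^r$ vertices. It contains the origin in its interior, and $4\sigma P\subseteq[-\frac12,\frac12]^D$.

Write its facet inequalities as $\langle g_l,u\rangle\le1$. The entries of $g_l$ are rationals in $[-1,1]$ with denominators $O(n^2)$. Let $P_l$ be the convex hull of the origin and facet $l$.

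Define $h(u)=\sum_{i=1}^D(4n'^2)^{i-1}u_i$. Vertex coordinates are at most $n'^2$ in absolute value, so $h$ takes distinct nonzero integer values on the vertices. Let $H=n^{O(1)}$ be the largest of their absolute values. Since edge vectors are integral, $|c_v(P)|\ge(2H)^{-D}$.

If $r=0$, let $P$ be a point of volume $1$ with no facets, and set $V=1$ and $\sigma=\frac18$.

**Sites.** For each facet $l$, create an *outer* site with affine function $\langle g_l,u\rangle$. The remaining $J=\Theta(n)$ sites are *inner*. Divide $[-\frac12,\frac12]$ into $J$ intervals of length $\zeta=1/J$, with midpoints $z_1,\dots,z_J$. Give inner site $i$ the affine function
$$\sigma(1+2z_iz-z_i^2).$$
These functions specify both the sites and their initial weights. Let $\nu$ be the vector of cell volumes for these weights.

The upper envelope $f(z)$ of the inner functions has its breakpoints at the interval endpoints, and consecutive slopes differ by $2\sigma\zeta$. The inner cells are the slices of $\{u\in f(z)P\}$ between consecutive breakpoints. The section of outer cell $l$ at height $z$ is
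$$\big(\mathrm{cone}(P_l)\cap[-\tfrac12,\tfrac12]^D\big)\setminus f(z)P_l. \tag{3}$$

**Moving a block.** Group the inner sites into $K=\lfloor J/4\rfloor$ blocks of four consecutive sites, leaving at most three unused. A block occupies a $z$-interval of length $4\zeta$. Number its sites $0,1,2,3$, and call the breakpoint between sites $e-1$ and $e$ *wall* $e$, for $e=1,2,3$.

Raise the weight of site 1 by $2\sigma\zeta\omega$ and lower the weight of site 2 by $2\sigma\zeta\omega'$, where $0\le\omega,\omega'\le\zeta/10$. The three walls move by $-\omega$, $\omega+\omega'$ and $-\omega'$. The envelope changes only inside the block, stays in $[\sigma/2,3\sigma]$, and still describes the cells as above.

For $r\ge1$, choose $\omega'$ as a function of $\omega$ so that $\int f^D\,dz$ is unchanged. If $t_1,t_2,t_3$ are the positions of the walls, this condition reads
$$\frac{d\omega'}{d\omega}=\frac{\int_{t_1}^{t_2}f^{D-1}\,dz}{\int_{t_2}^{t_3}f^{D-1}\,dz}=\Theta(1),\qquad\omega'(0)=0.$$
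It defines $\omega'$ for $\omega$ up to a small constant times $\zeta$. For $r=0$, take $\omega'=\omega$.

In both cases each $t_e(\omega)$ is monotone, with $|t_e'(\omega)|=\Theta(1)$. The total inner volume of the block is unchanged, and by (3) so is the volume of every outer cell. Blocks can therefore be moved independently.

Let $W_e(\omega)$ be the total volume of cells $0,\dots,e-1$ of the block. It equals $\mathrm{vol}(P)\int f^D\,dz$, taken from the start of the block to $t_e(\omega)$. Since $\mathrm{vol}(3\sigma P)\le1$, the function $W_e$ is $O(1)$-Lipschitz.

### 3.3 The Random Density

**Scales.** Let $C_0,C_1,C_2$ be sufficiently large constants. Set $N=n^{C_1}$ if $r\ge1$, and $N=C_1$ if $r=0$. Define
$$\delta_1=n^{-C_0},\qquad\gamma_j=\delta_j^{1+s}/N,\qquad\delta_{j+1}=\gamma_j/N.$$
Let $L$ be the largest integer with $\gamma_L^2\ge n^{C_2}\varepsilon$.

If $s=0$, then $\gamma_j=\delta_1N^{1-2j}$. If $s>0$, then $\log(1/\gamma_j)\le2^{O(j)}\log n$. Hence, for $\varepsilon\le n^{-C}$ with $C$ sufficiently large,
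$$L=\Omega\Big(\frac{\log(1/\varepsilon)}{\log N}\Big)\quad\text{if }s=0,\qquad\quad L=\Omega\Big(\log\frac{\log(1/\varepsilon)}{\log n}\Big)\quad\text{if }s>0. \tag{4}$$

**Random variables.** Fix a block and suppress its index $k$. Let $Z_j=(a_j,v_j,\xi_j)$ have independent uniform components $a_j\in[0,1]$, $v_j$ among the vertices of $P$, and $\xi_j\in[-\frac14,\frac14]$. Put $\omega_0=0$ and $\omega_j=\omega_{j-1}+a_j\gamma_j$.

**Hiding at a vertex.** Let $\lambda_e\ge\sigma/2$ be the value of the initial envelope at the initial position of wall $e$, and let $w=\sigma/8$. For $r\ge1$, define
$$\Theta_{e,j}(t)=\chi\Big(\frac{t-\lambda_eh(v_j)}{w}-\xi_j\Big),\qquad X_{e,j}(u)=\frac{\Theta_{e,j}^{(D)}(h(u))}{c_{v_j}(P)} .$$
Then $\|X_{e,j}\|_{C^s}\le n^{O(1)}$, with an exponent independent of $C_0,C_1,C_2$. For $r=0$, put $X_{e,j}=1$.

**Lemma 3.1.** *Let $r\ge1$. For $|\lambda-\lambda_e|\le w/(4H)$, we have $\int_{\lambda P}X_{e,j}=1$, and each integral $\int_{\lambda P_l}X_{e,j}$ is independent of $\lambda$.*

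*Proof.* At $t=\lambda h(v_j)$, the argument of $\chi$ lies in $[-\frac12,\frac12]$, so $\Theta_{e,j}(t)=1$. If $v$ is another vertex or the origin, then $\lambda_e|h(v)-h(v_j)|\ge4w$, so $\Theta_{e,j}(\lambda h(v))=0$. Formula (2) gives the first claim.

For the second, triangulate $P_l$ without new vertices and apply (2) to each dilated simplex. Neither the coefficients nor the values of $\Theta_{e,j}$ depend on $\lambda$. $\square$

**Perturbations.** Define
$$G_{k,j}(x)=\sum_{e=1}^3\frac{W_e(\omega_j)-W_e(\omega_{j-1})}{\delta_j}\;\psi\Big(\frac{z-t_e(\omega_{j-1})}{\delta_j}\Big)\,X_{e,j}(u). \tag{5}$$
The weights in (P2) are obtained by moving each block by its own final parameter $\omega_L$.

## 4 Lower Bound Analysis

We first prove the four properties and then bound the success probability of any algorithm.

**Proof of (P1).** For $i\ge j$,
$$|t_e(\omega_i)-t_e(\omega_{j-1})|=O(\gamma_j)\le\delta_j/4. \tag{6}$$
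Term $(e,j)$ of (5) is supported where $\delta_j/2\le|z-t_e(\omega_{j-1})|\le\delta_j$. By (6), all deeper terms at this wall lie in the central gap of that set. Terms at different walls are disjoint because $\delta_1\ll\zeta$. Thus all terms have disjoint supports.

Each term has integral zero, since $\int\psi=0$. Its $C^s$ norm is
$$O\big(\gamma_j\delta_j^{-1-s}\|X_{e,j}\|_{C^s}\big)=O\big(\|X_{e,j}\|_{C^s}/N\big),$$
which is as small as we wish for large $C_1$. Hence $\rho\in\mathcal D_s$.

Each initial inner cell has volume at least $\zeta(\sigma/2)^D\mathrm{vol}(P)$. Every section of outer cell $l$ contains $4\sigma P_l\setminus3\sigma P_l$, and $\mathrm{vol}(P_l)\ge1/D!$. The sites are distinct rational points with denominators $n^{O(1)}$. So $\nu$ is $c_0$-regular for some $c_0$ depending only on $d$.

**Proof of (P2).** Consider the diagram after all blocks have been moved. On the support of term $(e,j)$, its envelope satisfies $|f(z)-\lambda_e|=O(\sigma\delta_1)$. For $r\ge1$ and large $C_0$, Lemma 3.1 therefore applies with $\lambda=f(z)$.

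By (3), the integral of $X_{e,j}$ over a section of an outer cell does not depend on $z$ in this range. Since $\int\psi=0$, the term adds no mass to that cell. The cell's volume is also unchanged, so it has the required mass.

The integral of $X_{e,j}$ over the inner section $f(z)P$ is $1$, including when $r=0$. By (6), the final position of wall $e$ lies in the central gap of the term. The term consequently moves exactly $W_e(\omega_j)-W_e(\omega_{j-1})$ units of mass from cell $e-1$ to cell $e$. Summing over levels, cells $0,\dots,e-1$ have total mass
$$W_e(\omega_L)-\sum_{j=1}^L\big(W_e(\omega_j)-W_e(\omega_{j-1})\big)=W_e(0).$$
The total inner mass of the block is unchanged as well. Hence the vector of cell masses is $\nu$.

**Proof of (P3).** The polytope $Q=S\cap A$ has $O(1)$ faces. Call a block *special* if its closed $z$-interval contains the $z$-coordinate of a vertex of $Q$. There are $O(1)$ special blocks.

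Lemma 2.1 gives two necessary conditions for term $(e,j)$ to have nonzero integral over $Q$.

- **(a)** Cut $Q$ by the $O(1)$ level sets of $h$ at which $X_{e,j}$ changes its polynomial formula. Some piece must have a vertex in the slab $|z-t_e(\omega_{j-1})|\le\delta_j$. For $r=0$, no cuts are made.
- **(b)** For $r\ge1$, cut $Q$ instead by the $O(1)$ level sets of $z$ at which the factor $\psi$ in (5) changes its formula. Some piece must have a vertex with $|h(u)-\lambda_eh(v_j)|\le5w/4$.

Condition (b) uses $\chi^{(D)}=-\psi^{(D-1)}$. In both cases the pieces have $O(1)$ vertices in total. Now condition on $Z_1,\dots,Z_p$ in the block.

*Levels $j\ge p+2$.* Fix all remaining variables except $a_{p+1}$. The vertices in (a) are then fixed, while $t_e(\omega_{j-1})$ has probability density $O(1/\gamma_{p+1})$. So (a) holds with probability $O(\delta_j/\gamma_{p+1})=O(N^{-(j-p-1)})$. Together, these levels contribute $O(1/N)$ to the sum in (P3).

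This already settles $r=0$. By (a), nothing in a nonspecial block is seen, and each special block contributes $O(1)$. Assume $r\ge1$ from now on.

*Level $j=p+1$ in a special block.* The vertices in (b) are fixed by the conditioning. The intervals $\lambda_eh(v)\pm5w/4$ are disjoint for different vertices $v$ of $P$. So (b) holds for only $O(1)$ choices of $v_j$, and hence with probability $O(1/V)$.

*Level $j=p+1$ in a nonspecial block.* The slab in (a) is fixed by the conditioning and contains no vertex of $Q$. So (a) requires a cutting hyperplane to meet an edge of $Q$ inside the slab.

Every edge meeting the slab spans the block's whole interval, of length $4\zeta$. On its part inside the slab, $h$ therefore ranges over an interval of length $O(\|h\|\delta_1/\zeta)$. Given $v_j$, the shift $\xi_j$ makes each cutting value uniform on an interval of length $w/2$. Thus (a) holds with probability $O(\|h\|\delta_1/(\zeta w))$, which is at most $1/(KV)$ for large $C_0$.

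Finally, $N\ge KV$ for large $C_1$. We may therefore take $\alpha_k=O(1/V)$ for special blocks and $\alpha_k=O(1/(KV))$ for the others.

**Proof of (P4).** Suppose $\pi$ is acceptable for two outcomes of the construction, with weights $y$ and $\tilde y$ from (P2). These weights are $O(1)$, and both densities are at least $1/\Lambda$. By (1),
$$\int_A\sum_i\pi_i(x)\big(\mathrm{sl}_y(x,i)+\mathrm{sl}_{\tilde y}(x,i)\big)\,dx=O(\varepsilon). \tag{7}$$

Suppose the final parameters of some block differ by $\Delta>0$. Then the two positions of its wall 1 differ by $\Delta$. Consider the points with $u\in\frac\sigma4P$ and with $z$ in the middle half between these positions. They have total volume at least $\Delta n^{-O(1)}$.

Each such point belongs to site 0 in one diagram and to site 1 in the other. In either diagram, every other inner site has slack at least $2\sigma\zeta\cdot\Delta/4$ there, and every outer site has slack at least $\sigma/4$. So the integrand in (7) is at least $\sigma\zeta\Delta/2$ on this set. It follows that $\Delta^2\le n^{O(1)}\varepsilon$, and hence $\Delta\le\gamma_L/2$ for large $C_2$.

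Acceptability of $\pi$ thus confines each block's parameter $\omega_L$ to a fixed interval of length $\gamma_L/2$. If $p_k<L$, the unrevealed variable $a_{p_k+1}$ makes the conditional probability of this at most
$$\frac{\gamma_L}{2\gamma_{p_k+1}}\le2^{p_k-L}.$$
For $p_k=L$, the bound $2^{p_k-L}$ is trivial. Multiplying over the independent blocks proves (P4).

**Adaptive queries.** The next lemma combines the blocks and levels.

**Lemma 4.1.** *An algorithm making $q$ queries outputs an acceptable rule for the random instance with probability at most $2^{-KL}e^{O(q/V)}$.*

*Proof.* By fixing its random choices, we may assume that the algorithm is deterministic and makes exactly $q$ queries. Define its behavior arbitrarily on impossible answer sequences.

Consider any coordinatewise nondecreasing chain $\mathbf 0=\mathbf p^0\le\mathbf p^1\le\dots\le\mathbf p^q$. Associate with it a simulated run in which the $i$th query $S_i$ is answered using the density
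$$1+\sum_k\sum_{j\le p^i_k}G_{k,j}.$$
Let $E_i$ be the event that $S_i$ sees $(k,p^i_k)$ for every $k$ with $p^i_k>p^{i-1}_k$.

For a fixed chain, $S_i$ and $E_1,\dots,E_{i-1}$ are determined by $Z_{\le\mathbf p^{i-1}}$, and they do not depend on later members of the chain. By independence of the blocks and (P3),
$$\sum_{\mathbf p^i\ge\mathbf p^{i-1}}2^{|\mathbf p^i|-|\mathbf p^{i-1}|}\Pr[E_i\mid Z_{\le\mathbf p^{i-1}}]\le\prod_k(1+\alpha_k)\le e^{O(1/V)}.$$
Induction on $q$ gives
$$\sum_{\text{chains}}2^{|\mathbf p^q|}\Pr[E_1\cap\dots\cap E_q]\le e^{O(q/V)}. \tag{8}$$

In the real run, let $p^i_k$ be the deepest level of block $k$ seen by the first $i$ queries, or $0$ if there is none. All deeper perturbations integrate to zero over those queries. So the real run coincides with the simulation for this chain, and all of the chain's events $E_i$ hold.

For each fixed chain, the simulated output and all the events $E_i$ are determined by $Z_{\le\mathbf p^q}$. By (P4) and a union bound, the success probability is at most
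$$\sum_{\text{chains}}2^{|\mathbf p^q|-KL}\Pr[E_1\cap\dots\cap E_q].$$
Now apply (8). $\square$

Success probability $2/3$ therefore requires $q=\Omega(KVL)=\Omega(ML)$. Together with (4), this proves the lower bounds in Theorems 1.1 and 1.2.

**Remark.** The proof also allows queries to arbitrary convex polytopes with $O(1)$ facets. It also covers algorithms that only return weights $y$ with $\|m(y)-\nu\|_1\le\varepsilon$. Indeed, the optimal cost is $O(1)$-Lipschitz in the marginal, so $i_y$ is then acceptable with error $O(\varepsilon)$.

## 5 Matching Upper Bounds

Let $y^*$ be optimal weights for $\mu$ and $\nu$, with slack $\mathrm{sl}^*$ and cell map $i^*$. All cells of $y^*$ are nonempty, so $\mathrm{sl}^*=O(1)$ on $A$. We first show that a diagram with small average slack is enough.

**Lemma 5.1.** *If $\int\mathrm{sl}^*(x,i_y(x))\,d\mu\le\beta$, then $\int\|b_{i_y(x)}-b_{i^*(x)}\|\,d\mu=O(n\sqrt\beta)$, and $O(M)$ queries give an $O(n\sqrt\beta)$-close plan.*

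*Proof.* For $j\neq i^*(x)$, the slack $\mathrm{sl}^*(x,j)$ equals $\|b_j-b_{i^*(x)}\|$ times the distance from $x$ to the weighted bisector of these two sites. Points within distance $t$ of any bisector have mass $O(n^2t)$. The other points contribute at most $\beta/t$. Taking $t=\sqrt\beta/n$ proves the first claim.

Compute $m(y)$. Send $x$ to $b_{i_y(x)}$, and then apply a coupling of $m(y)$ and $\nu$ that minimizes expected Euclidean distance. This is a transport plan. By the first claim, its destination is at expected distance $O(n\sqrt\beta)$ from $b_{i^*(x)}$. The cost is $O(1)$-Lipschitz in the destination. $\square$

### 5.1 Descent with a Reference Density

Let $\bar\rho$ be a known probability density with $\rho/\bar\rho=\Theta(1)$. For a probability vector $v\in\mathbb R^n$, choose a diagram whose cells have $\bar\rho$-masses $v$. This needs no queries. Write $i_v$ for its cell map and $m_v$ for its $\mu$-masses, and define
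$$\Gamma(v)=\int_A\mathrm{sl}^*(x,i_v(x))\,\bar\rho(x)\,dx.$$
By (1), $\Gamma(v)$ is the least average of $\mathrm{sl}^*$ over all rules that transport $\bar\rho$ to $v$. Always $\Gamma(v)=O(1)$. By Lemma 5.1, it suffices to reduce $\Gamma$ to a small constant times $(\varepsilon/n)^2$.

The following update is a mirror descent step for a relatively smooth function [5, 14]. Here it has a direct analysis.

**Lemma 5.2.** *If $0<b\le\theta\rho/\bar\rho\le1$ on $A$, then $v'=v+\theta(\nu-m_v)$ is a probability vector and $\Gamma(v')\le(1-b)\Gamma(v)$.*

*Proof.* Send a fraction $\theta\rho(x)/\bar\rho(x)$ of the reference mass at $x$ to $i^*(x)$, at zero slack, and send the rest to $i_v(x)$. This rule has marginal $v'$. $\square$

Take $\bar\rho=1$, $\theta=1/\Lambda$ and $b=\Lambda^{-2}$. This gives a deterministic algorithm with $O(M\log\frac n\varepsilon)$ queries, and proves Theorem 1.1 for $d\le2$.

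### 5.2 Gaining $\log n$ Bits per Diagram

Let $d\ge3$ and $\bar\rho=1$. As in variance reduction [10], we measure one diagram $v^0$ exactly and estimate only the differences from it. Write $\mathbf e_i$ for the $i$th unit vector.

**Lemma 5.3.** *Let $0<\eta,\phi\le\frac12$, and suppose $m_{v^0}$ is known. For any probability vector $v$, one can use $O(n\eta^{-2}\log\frac n\phi)$ queries to compute $\tilde m$ such that, with probability at least $1-\phi$,*
$$\tilde m-m_v=\int_A\xi(x)\big(\mathbf e_{i_v(x)}-\mathbf e_{i_{v^0}(x)}\big)\,dx\qquad\text{for some function }\xi\text{ with }|\xi|\le\eta.$$

The proof, in Appendix A.1, adapts the cut sampling of Benczúr and Karger [6]. With $\theta=1/(2\Lambda)$, update
$$v'=v+\theta(\nu-\tilde m)+\theta\eta(v^0-v).$$
Suppose the estimate succeeds. Send a fraction $\theta\rho(x)$ of the reference mass at $x$ to $i^*(x)$, a fraction $\theta(\eta+\xi(x))$ to $i_{v^0}(x)$, and the rest to $i_v(x)$. The three fractions are nonnegative, and the marginal is $v'$. Therefore
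$$\Gamma(v')\le(1-\theta/\Lambda)\,\Gamma(v)+2\theta\eta\,\Gamma(v^0).$$

Set $\eta=n^{-1/4}$. An *epoch* computes $m_{v^0}$ and performs $O(\log n)$ updates starting from $v^0$. It ends with $\Gamma(v)\le3\Lambda n^{-1/4}\Gamma(v^0)$, and its output becomes the next $v^0$. Thus $O(\log(1/\varepsilon)/\log n)$ epochs suffice.

There are $O(\log\frac1\varepsilon)$ updates in total. Taking $\phi$ to be a small constant divided by $\log\frac1\varepsilon$ makes them all succeed with probability at least $2/3$. The algorithm stops and fails if an update is not a probability vector.

When $\log\log\frac1\varepsilon\le n^{1/3}$, an epoch uses $O(M+n^{11/6}\log n)$ queries. This is $O(M)$ because $M\ge n^2$, which completes the proof of Theorem 1.1.

### 5.3 Smooth Densities

Let $\rho\in\mathcal D_s$ and let $\nu$ be $c$-regular. We may assume $0<s\le1$. Write $U\lesssim U'$ for $U\le n^{O(1)}U'$. Call a quantity *small* if it is at most $n^{-C'}$ for a sufficiently large constant $C'$.

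We use a finite-difference version of the local Newton iteration analyzed in [12]. The next two lemmas supply the polynomial dependence on $n$ that we need. They are proved in Appendix A.2.

**Lemma 5.4.** *If $\|m(y)-\nu\|_1$ is small, then, after adding a common constant to the entries of $y^*$, we have $\|y-y^*\|_\infty\lesssim\|m(y)-\nu\|_1$.*

**Lemma 5.5.** *Suppose $\|y-y^*\|_\infty\le\delta$, where $\delta$ is known and small. With $O(M)$ queries one can construct a continuous function $\hat m$ such that $\|m(y+\mathbf z)-\hat m(\mathbf z)\|_1\lesssim\delta^{1+s}$ whenever $\|\mathbf z\|_\infty\le\delta$.*

**Initialization.** Divide $A$ into $\lceil n^{1/d}\rceil^d$ equal cubes, and let $\bar\rho$ be the average of $\rho$ on each cube. This takes $O(n)$ queries and gives $|\rho/\bar\rho-1|\le\eta$ with $\eta=O(n^{-s/d})$.

With $\theta=1/(1+\eta)$, each step of Lemma 5.2 multiplies $\Gamma$ by at most $2\eta$. So $O(1)$ steps reduce $\Gamma$ below any prescribed inverse polynomial. Lemma 5.1 and the separation of the sites give $\|m_v-\nu\|_1\lesssim\sqrt{\Gamma(v)}$. By Lemma 5.4, we obtain weights $y$ and a known small $\delta$ with $\|y-y^*\|_\infty\le\delta$.

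**Iterations.** Choose $\mathbf z$ minimizing $\|\hat m(\mathbf z)-\nu\|_1$ subject to $\|\mathbf z\|_\infty\le\delta$. Since $y^*-y$ is a candidate, Lemma 5.5 gives $\|m(y+\mathbf z)-\nu\|_1\lesssim\delta^{1+s}$. By Lemma 5.4, and because $\delta$ is small, we may replace $(y,\delta)$ by $(y+\mathbf z,\delta^{1+s/2})$.

After $O(\log(\log(1/\varepsilon)/\log n))$ iterations, $\delta$ is at most a small constant times $(\varepsilon/n)^2$. Since $\mathrm{sl}^*(x,i_y(x))\le2\delta$, Lemma 5.1 yields an $\varepsilon$-close plan. Each iteration uses $O(M)$ queries, which proves Theorem 1.2.

## 6 Conclusion

For densities bounded above and below, and in the stated ranges of $\varepsilon$, we determined the number of simplex queries needed for semi-discrete OT up to constant factors. Without smoothness, $\Theta(n^{\lceil d/2\rceil})$ queries buy $\Theta(1)$ bits of precision for $d\le2$ and $\Theta(\log n)$ bits for $d\ge3$. With smoothness and a regular target, they multiply the number of correct bits by a constant.

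We leave two questions open. Can the bounds of Theorem 1.1 be attained for arbitrary densities, as allowed in [1]? For $d\ge3$, can a deterministic algorithm save the factor $\log n$?

## A Missing Proofs of Section 5

### A.1 Estimating the Difference of Two Diagrams

*Proof of Lemma 5.3.* For an ordered pair $e=(i,j)$ with $i\ne j$, let $Q_e$ be the intersection of cell $i$ for $v^0$ with cell $j$ for $v$. Put $w_e=\mathrm{vol}(Q_e)$ and $f_e=\mu(Q_e)$. Then
$$m_v=m_{v^0}+\sum_{e=(i,j)}f_e(\mathbf e_j-\mathbf e_i). \tag{9}$$
Regard the pairs with $w_e>0$ as edges of an undirected multigraph with known weights $w_e$.

**Edge strengths.** Repeatedly delete the edges of a lightest nonempty cut of the remaining graph. Each deletion increases the number of components, so there are at most $n-1$ steps. Give a deleted edge the *strength* $k_e$ equal to the largest cut weight encountered up to and including its step. Then $\sum_ew_e/k_e\le n-1$.

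For each strength value $k$, let $\mathcal H_k$ consist of the edges with $k_e\ge k$, reweighted by $w_e/k_e$. Every nonempty cut of $\mathcal H_k$ has weight at least $1$.

To see this, let $k'$ be the largest strength in the cut. Just before strength $k'$ was first assigned, the remaining edges were exactly those of strength at least $k'$, and every nonempty cut had $w$-weight at least $k'$. The edges of our cut that remained at that time all have strength $k'$, so they contribute at least $1$.

**Sampling.** Triangulate $Q_e$, choose a simplex $S$ with probability proportional to its volume, and query it. The sample $\mu(S)/\mathrm{vol}(S)$ lies in $[0,\Lambda]$ and has mean $f_e/w_e$.

Let $\tau$ be a large constant times $\eta^{-2}\log(n/\phi)$. Independently for each edge, take a Poisson number of samples with mean $\tau w_e/k_e$, and let $Y_e$ be their sum. Define $\tilde m$ by replacing $f_e$ in (9) with $\tilde f_e=k_eY_e/\tau$. Abort if more than $2\tau n$ samples are requested, which has probability at most $\phi/2$.

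**Error across cuts.** Consider a cut of weight $\beta\ge1$ in a component of $\mathcal H_k$. Give its edges signs according to the direction in which they cross. The sum $\sum_e\pm(Y_e-\mathbb EY_e)$ is a centered compound Poisson variable, with jumps bounded by $\Lambda$ and variance at most $\Lambda^2\tau\beta$. By Bernstein's inequality, its absolute value exceeds $\eta\tau\beta$ with probability at most
$$2\exp\big(-\eta^2\tau\beta/(3\Lambda^2)\big).$$

A graph on at most $n$ vertices with minimum cut at least $1$ has at most $n^{2t}$ cuts of weight at most $t$, for each positive integer $t$ [11]. By a union bound, with probability at least $1-\phi/2$ the estimate holds for all cuts of all components of all the graphs $\mathcal H_k$.

Fix a set $T$ of sites. Add these estimates over the components of $\mathcal H_k$. Then add over the strength values $k$ with coefficients $(k-k^-)/\tau$, where $k^-$ is the preceding value, or $0$ for the first. The coefficients for edge $e$ sum to $k_e/\tau$, so
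$$\Big|\sum_{i\in T}(\tilde m-m_v)_i\Big|\le\eta\sum_{e\text{ crossing }T}w_e .$$

A demand vector with sum zero can be routed in an undirected network if its total on each side of every cut is at most the cut's capacity [9]. Hence
$$\tilde m-m_v=\sum_{e=(i,j)}\xi_ew_e(\mathbf e_j-\mathbf e_i)\qquad\text{with }|\xi_e|\le\eta.$$
Set $\xi=\xi_e$ on $Q_e$ and $\xi=0$ elsewhere. $\square$

### A.2 Stability and Local Approximation

Every cell of $y^*$ is a convex subset of $A$ with volume at least $n^{-c}/\Lambda$ and surface area at most $2d$. Its inradius is at least the ratio of these quantities. The sites are also $n^{-c}$-separated. Consequently, there are a number $\beta\gtrsim1$ and balls $B_i\subset\mathrm{Vor}_{y^*}(i)$ of radius $\beta$ with the following property: throughout $B_i$, every other site has slack at least $\beta$, and the distance to $\partial A$ is at least $\beta$.

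*Proof of Lemma 5.4.* Let $\Delta>0$ be the difference between the largest and smallest entries of $y-y^*$. Sorting the entries gives a nonempty proper set $T$ whose entries exceed all the others by at least $\Delta/n$. Put
$$F=\max_{i\in T}\ell_i^*-\max_{i\notin T}\ell_i^*,$$
where $\ell_i^*$ are the affine functions for $y^*$. The cells of $T$ for $y$ contain $\{F>-\Delta/n\}\cap A$, whereas $\nu(T)=\mu\{F>0\}$. Thus
$$\|m(y)-\nu\|_1\ge\mu\{-\Delta/n<F<0\}.$$

Choose $i\in T$ and $j\notin T$. The function $F$ is $O(1)$-Lipschitz, is at least $\beta$ on $B_i$, and is at most $-\beta$ on $B_j$. Consider the lines parallel to the segment between the two centers that meet both balls. Each contains a set of length $\Omega(\min\{\beta,\Delta/n\})$, inside $A$, on which $-\Delta/n<F<0$. Integrating over these lines gives
$$\|m(y)-\nu\|_1\gtrsim\min\{\beta,\Delta/n\}.$$
If the left side is small, the minimum must be $\Delta/n$, and the lemma follows. $\square$

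*Proof of Lemma 5.5.* Let $\ell_i$ be the affine functions for $y$. Let $R$ be a sufficiently large constant times $n^c\delta$. Call $x\in[-1,1]^d$ *bad* if, for some $i\ne j$, we have $|\ell_i(x)-\ell_j(x)|\le R$ and $|g(x)|\le R$. Here $g$ is either $\ell_i-\ell_k$ for a third site $k$, or one of the functions $\frac12\pm x_a$ that define $A$.

**The bad set has volume $\lesssim\delta^2$.** Fix $i,j,g$ for which such a point exists. Consider $F=a(\ell_i-\ell_j)+bg$ with $a^2+b^2=1$. Then $|F|\le2R$ at that point. We claim that $|F|\ge\beta/4$ on one of the balls.

- If $g=\ell_i-\ell_k$, the coefficients of $\ell_i,\ell_j,\ell_k$ in $F$ sum to zero. The largest in absolute value is at least $1/\sqrt2$, and the other two have the opposite sign or vanish. Use the ball of the site with this coefficient.
- If $g=\frac12\pm x_a$, the two terms of $F$ have the same sign on either $B_i$ or $B_j$. Use that ball.

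Since $R$ is much smaller than $\beta$, it follows that $\|\nabla F\|\gtrsim1$. So the linear part of $x\mapsto(\ell_i-\ell_j,g)$ has two singular values that are $\gtrsim1$. For $d=1$ this is impossible, and the bad set is empty. Otherwise, this choice of $i,j,g$ contributes volume $\lesssim R^2$. There are $O(n^3)$ choices.

**Prisms over the facets.** Let $F_{ij}=\mathrm{Vor}_y(i)\cap\mathrm{Vor}_y(j)$. For $0\le t\le2\delta$, define
$$\Pi_{ij}(t)=\Big\{x'+t'\,\frac{b_i-b_j}{\|b_i-b_j\|^2}\;:\;x'\in F_{ij},\ 0\le t'\le t\Big\}.$$
Outside the bad set, and up to null sets,
$$\mathrm{Vor}_y(i)\cap\mathrm{Vor}_{y+\mathbf z}(j)=\Pi_{ij}\big((z_j-z_i)_+\big). \tag{10}$$

Both sides are null unless $z_j>z_i$. In that case, a point $x$ on either side satisfies $0\le\ell_i(x)-\ell_j(x)\le z_j-z_i$. It therefore lies within distance $2n^c\delta$ of its projection $x'$ onto the bisector.

All the functions $g$ above are nonnegative at $x$ if $x$ is on the left side of (10), and at $x'$ if it is on the right side. If $x$ is not bad, they must then all exceed $R$ at $x$, and they are all positive at $x'$. Hence $x'\in F_{ij}$, $x\in A$, and no third site wins at $x$ for either $y$ or $y+\mathbf z$. This places $x$ on both sides.

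The part of a prism outside $A$ is bad. Hölder continuity of $\rho$ therefore gives
$$\Big|\mu(\Pi_{ij}(t))-\frac{t}{\|b_i-b_j\|}\int_{F_{ij}}\rho\,\Big|\lesssim\delta^{1+s}\qquad(0\le t\le2\delta), \tag{11}$$
where the integral uses $(d-1)$-dimensional measure.

The facets have triangulations of total size $O(M)$, and a prism over a simplex splits into $d$ simplices. So $O(M)$ queries give $m(y)$ and all the numbers $w_{ij}=\mu(\Pi_{ij}(\delta))/\delta$. Define
$$\hat m(\mathbf z)=m(y)+\sum_{i\ne j}w_{ij}\,(z_j-z_i)_+\,(\mathbf e_j-\mathbf e_i).$$
By (10), (11), and the bound on the bad set, its error is $\lesssim\delta^{1+s}+\delta^2\lesssim\delta^{1+s}$. $\square$
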